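# Below the Quadratic Barrier: Kernel Caching and Near-Optimal Circuit Counts for Quantum Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A Variational Quantum Algorithm (VQA) pays for every parameter setting at which its circuit is evaluated. Nguyen, Mukherjee and Phan recently bounded the number of evaluations needed to reach gradient norm $\epsilon$ with $p$ parameters by $\mathcal O(\max\{p/\epsilon^2,\sqrt p/\epsilon^3\})$. We work in the same exact-evaluation model and introduce Certified Kernel Caching (CKC). For every fixed integer $k\ge1$, this deterministic method needs
$$\tilde{\mathcal O}\Big(p^{\frac12+\frac{k^2+k+2}{2k+1}}\,\epsilon^{-1-\frac{2}{2k+1}}\Big)$$
evaluations. The exponent of $1/\epsilon$ thus approaches one, and no hidden constant depends on $p$.

We also prove a lower bound for all randomized methods whose output is no worse than their starting point. It matches the upper bound up to a fixed polynomial in $p$: at accuracy $\epsilon=p^{-\alpha}$, the optimal count is
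$$p^{\,\alpha+\sqrt{2\alpha}+\mathcal O(1)}.$$
In particular, $\mathrm{poly}(p)/\epsilon$ evaluations do not suffice.

## 1 Introduction

In a VQA, a classical optimizer adjusts the angles $\theta\in\mathbb R^p$ of a circuit $U(\theta)$ to lower the energy
$$f(\theta)=\langle0|U^\dagger(\theta)HU(\theta)|0\rangle. \tag{1}$$
The optimizer sees only values of $f$, and a single gradient costs $2p$ of them by the parameter-shift rule [2].

Nguyen, Mukherjee and Phan [1] reduce this cost by combining recursive variance reduction with the caching of one evaluation per step. Their main result gives the Recursive Cached Recycled Variance-Reduced Gradient method (CRVG) a circuit count of $\mathcal O(\max\{p/\epsilon^2,\sqrt p/\epsilon^3\})$. The analysis treats evaluations as exact and absorbs a Lipschitz constant $L_g\le p^2\|H\|$ into the notation. We ask how far the reuse of evaluations can be taken.

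**The Key Insight: A Short Path Has Few Degrees of Freedom.** Our method rests on three observations.

1. After rescaling, every objective (1) has bounded norm in one fixed reproducing kernel Hilbert space. Cached measurements therefore give both a surrogate and a bound on the error of its gradient.
2. Along any path of unit length, the gradient functionals lie very close to a subspace of small dimension. The error bound can thus be large only a limited number of times.
3. Each wrong prediction of the surrogate uses up a definite part of the norm of the objective. Wrong predictions are thus also limited in number.

### 1.1 Contributions

1. We prove an upper bound for CKC (Theorem 1). Its first cases are $p^{11/6}\epsilon^{-5/3}$, $p^{21/10}\epsilon^{-7/5}$ and $p^{5/2}\epsilon^{-9/7}$. At $\epsilon=p^{-\alpha}$ it gives $\tilde{\mathcal O}(p^{\alpha+\sqrt{2\alpha+2}+1/2})$.
2. We prove a lower bound of $p^{\alpha+\sqrt{2\alpha}-c}$, with $c$ an absolute constant (Theorem 2). It allows exact real answers and arbitrary adaptive queries, and the hard objectives have the form (1).
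3. We deduce that the rate $\epsilon^{-1-b}$ costs a factor $p^{1/(2b)+\mathcal O(1)}$ (Section 4.5).

### 1.2 Related Work

**Coordinate Methods.** Random coordinate descent, studied for circuits by Ding et al. [3], needs $\mathcal O(p/\epsilon^2)$ exact evaluations.

**Higher-Order and Lazy Methods.** Higher smoothness improves the exponent of $\epsilon$ [4, 5, 6]. Reusing an old derivative tensor improves the dependence on dimension [7, 8], and Kabgani [9] develops a multi-rate scheme. The bound of Doikov and Grapiglia [8] is the closest to ours, and gives $p^{\alpha+2\sqrt\alpha+\mathcal O(1)}$ for (1). Our Lemma 2 adapts the idea of refreshing higher derivatives less often, although CKC never measures them.

**Kernel Surrogates.** Kernel descent [10] optimizes local kernel models of (1). Müller et al. [11] and Pedrielli et al. [12] choose measurements by gradient uncertainty, as we do. Our counting uses a determinant argument of the kind found in [13].

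**Lower Bounds.** Harrow and Napp [14] prove VQA lower bounds that come from measurement noise. Recent classical bounds [15, 16] assume finitely many orders of smoothness. They do not cover (1), which has degree one in each angle. Our construction borrows several tools:

- hidden paths [17, 18];
- the reuse of variables through XOR [19];
- weighted penalties that simulate gates [20];
- query-to-communication lifting [21];
- Gaussian masks against linear measurements [22].

## 2 Problem Setup and Background

### 2.1 Optimization Problem

As in [1], $U(\theta)=\prod_{j=1}^pW_j\mathrm e^{-\mathrm i\theta_jP_j/2}$, with fixed unitaries $W_j$ and Pauli strings $P_j$. The objective is a black box, and one evaluation returns $f(\theta)$ exactly.

Given a start $\theta_0$, call $\theta$ an **$\epsilon$-solution** if
$$\|\nabla f(\theta)\|\le\epsilon\qquad\text{and}\qquad f(\theta)\le f(\theta_0).$$
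The first condition is the $\epsilon^2$-stationarity of [1]. The second rules out answers such as a maximizer or a plateau above the starting energy.

### 2.2 Derivatives and Rescaling

The parameter-shift rule reads $\partial_jf(\theta)=\frac12[f(\theta+\frac\pi2e_j)-f(\theta-\frac\pi2e_j)]$. Iterating it shows that every partial derivative of every order is bounded by $\|H\|$.

For a center $c\in\mathbb R^p$, put
$$F(x)=f(c+x/\sqrt p),\qquad \delta=\epsilon/\sqrt p .$$
The stationarity target becomes $\|\nabla F(x)\|\le\delta$.

## 3 The CKC Algorithm

### 3.1 The Kernel Cache

Let $\mathcal H$ be the Hilbert space of real power series on $\mathbb R^p$ with norm
$$\|Q\|_{\mathcal H}^2=\sum_{m\ge0}\|D^mQ(0)\|_F^2/m! ,$$
where $\|\cdot\|_F$ is the Frobenius norm. Evaluation at $x$ is represented by $K_x=\mathrm e^{\langle x,\cdot\rangle}$. Write $\phi_{x,u}$ for the representer of $Q\mapsto\langle\nabla Q(x),u\rangle$.

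The *cache* $V\subset\mathcal H$ is spanned by vectors whose inner products with $F$ have been measured. Let $\Pi$ be the orthogonal projection onto $V$. Define the surrogate and its uncertainty by
$$\hat F=\Pi F,\qquad \mathrm{unc}(x)=\max_{\|u\|=1}\|(I-\Pi)\phi_{x,u}\|_{\mathcal H}.$$
Both are computed classically from the measured values and an explicit Gram matrix, using linear systems and a $p\times p$ eigenvalue problem.

### 3.2 The Method

**Algorithm 1 (CKC).** *Input:* $\theta_0$, $\epsilon$ and a threshold $\sigma\ge\delta$. Set $c=\theta_0$ and $h=1/\lceil100/\delta\rceil$.

1. **New epoch.** Set $V=\{0\}$, $x=0$ and the length budget $b=1$. Evaluate $F(0)$.
2. **Trial.** Set $z=x$ and $\lambda=0$. While $\lambda<b$, $\mathrm{unc}(z)\le\sigma$ and $\|\nabla\hat F(z)\|>\delta/2$, update
$$z\leftarrow z-h\,\nabla\hat F(z)/\|\nabla\hat F(z)\|,\qquad\lambda\leftarrow\lambda+h.$$
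3. **Check.** Evaluate $F(z)$. If $F(z)>F(x)-\lambda\delta/4$, add $(K_z-K_x)/\lambda$ to $V$ and go to 2. Otherwise set $x\leftarrow z$ and $b\leftarrow b-\lambda$.
4. **Recenter.** If $b=0$, set $c\leftarrow c+x/\sqrt p$ and go to 1.
5. **Probe.** If $\mathrm{unc}(x)>\sigma$, take a maximizing direction $u$ and evaluate $F(x+hu)$. Add $(K_{x+hu}-K_x)/h$ to $V$ and go to 2.
6. **Certify.** Measure $\nabla F(x)$ by parameter shifts. If its norm is at most $\delta$, return $c+x/\sqrt p$. Otherwise add $\phi_{x,e_1},\dots,\phi_{x,e_p}$ to $V$ and go to 2.

Step 2 uses no circuits. Step 5 uses the one-sided difference with a cached center from [1].

## 4 Convergence Analysis

### 4.1 Assumptions

**Assumption 1.** $\|H\|\le1$, $p\ge2$ and $0<\epsilon\le1$.

*Justification.* If $\|H\|\le G$, divide both $f$ and $\epsilon$ by $G$.

### 4.2 Properties of the Kernel Space

**Lemma 1 (Bounded Norm).** For every center, $\|F\|_{\mathcal H}^2\le\mathrm e$. For $Q\in\mathcal H$ and $\|x\|\le1$,
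$$\|D^jQ(x)\|_F\le A_j\|Q\|_{\mathcal H},\qquad A_j=\mathrm e\sqrt{2^jj!}.$$

**Lemma 2 (Width of a Path).** Let $k\ge1$ and $m\ge p^k$. For every polygonal path of length at most one starting at $0$, there is a subspace $E\subset\mathcal H$ of dimension at most $16k^2m$ such that
$$\mathrm{dist}(\phi_{x,u},E)\le p^{k(k+1)/2}m^{-k}$$
for all $x$ on the path and all unit vectors $u$.

**Proofs.** See Appendix B.

### 4.3 Convergence Result for CKC

**Theorem 1 (Circuit Count of CKC).** Let Assumption 1 hold and let $k\ge1$ be an integer. Put
$$\Delta=f(\theta_0)-\min f,\qquad m_k=\big(p^{k^2+k+1}\delta^{-2}\big)^{1/(2k+1)}.$$
Run Algorithm 1 with $\sigma=5\delta\sqrt{m/p}$, where $m=\min_{1\le j\le k}m_j$. It returns an $\epsilon$-solution after
$$\mathcal O\Big(k^2\Big(1+\frac\Delta\delta\Big)m_k\log\frac{2p}\epsilon\Big)\le\mathcal O\Big(k^2\,p^{\frac12+\frac{k^2+k+2}{2k+1}}\,\epsilon^{-1-\frac2{2k+1}}\log\frac{2p}\epsilon\Big)$$
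evaluations. The implied constants are absolute.

**Proof.** See Appendix C.

### 4.4 A Lower Bound for All Methods

**Theorem 2 (Lower Bound).** There is an absolute constant $c$ such that the following holds. Fix $\alpha\ge c$, let $p$ be sufficiently large in terms of $\alpha$, and put $\epsilon=p^{-\alpha}$. For every randomized algorithm making at most
$$p^{\,\alpha+\sqrt{2\alpha}-c}$$
exact evaluations, there are a start $\theta_0$ and a $p$-qubit objective (1) with $\|H\|\le1$ on which it finds an $\epsilon$-solution with probability at most $1/p$.

**Proof.** See Appendix D.

### 4.5 Complexity Analysis

**Step 1: Choosing the order.** Let $\epsilon=p^{-\alpha}$, $r=\sqrt{2\alpha+2}$ and $k=\lfloor r\rfloor$. Since $(r-k)(r-k-1)\le0$, we have $(k^2+k+r^2)/(2k+1)\le r$. Theorem 1 therefore gives $\tilde{\mathcal O}(p^{\alpha+r+1/2})$. Together with Theorem 2, the optimal count for each fixed $\alpha$ is
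$$p^{\,\alpha+\sqrt{2\alpha}+\mathcal O(1)}=\frac{p^{\mathcal O(1)}}{\epsilon}\exp\sqrt{2\ln p\,\ln(1/\epsilon)} .$$
The $\mathcal O(1)$ term is bounded in absolute value independently of $\alpha$.

**Step 2: The dimension–accuracy trade-off.** Suppose that $\tilde{\mathcal O}(p^a\epsilon^{-1-b})$ evaluations always suffice, with $a\ge0$ and $0<b\le1$. Theorem 2 at $\alpha=1/(2b^2)$ gives $a\ge1/(2b)-c$. This inequality is trivial if $\alpha<c$. Conversely, for $b=2/(2k+1)$, Theorem 1 attains $a\le1/(2b)+1.1$.

### 4.6 Complexity Comparison

**Table 1.** Exact evaluations needed for gradient norm $\epsilon$, omitting logarithms. Appendix A derives the baselines.

| Method | Evaluations | Exponent of $p$ at $\epsilon=p^{-\alpha}$ |
|---|---|---|
| Recursive CRVG, as stated in [1] | $\max\{p\epsilon^{-2},\sqrt p\,\epsilon^{-3}\}$ | $3\alpha+\mathcal O(1)$ |
| Coordinate descent [3] | $p\,\epsilon^{-2}$ | $2\alpha+1$ |
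| Carmon et al. [5] | $p^{11/6}\epsilon^{-5/3}$ | $\frac53\alpha+\frac{11}6$ |
| Adil et al. [6] | $p^{25/12}\epsilon^{-3/2}$ | $\frac32\alpha+\frac{25}{12}$ |
| Lazy tensor steps [8] | $\min_kp^{k-\frac12+\frac3{2k}}\epsilon^{-1-\frac1k}$ | $\alpha+2\sqrt\alpha+\mathcal O(1)$ |
| **CKC** | Theorem 1 | $\le\alpha+\sqrt{2\alpha+2}+\frac12$ |
| **Lower bound** | Theorem 2 | $\ge\alpha+\sqrt{2\alpha}-c$ |

CKC improves on every baseline in the table by a power of $p$ once $\alpha>11/6$. For smaller $\alpha$, coordinate descent has the better bound.

### 4.7 Barren Plateaus and Limitations

A random point on a barren plateau is already nearly stationary. The hard instances have such plateaus above their starting energy, so Theorem 2 needs the condition $f(\theta)\le f(\theta_0)$. Their observables are nonlocal, and we have not optimized the constant $c$.

Like the analysis in [1], ours counts exact evaluations. We make no claim about shot counts and report no experiments.

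## 5 Conclusion

Caching all measurements of an epoch in a kernel model lowers the exponent of $1/\epsilon$ from three to $1+o(1)$. The remaining overhead $\exp\sqrt{2\ln p\ln(1/\epsilon)}$ is necessary, including the constant $2$. The exact polynomial factor in $p$ remains open.

# Appendix

## A Derivation of Baseline Complexities

Since $|\partial_j^2f|\le1$, the update $\theta_j\leftarrow\theta_j-\partial_jf$ lowers $f$ by at least $(\partial_jf)^2/2$. A uniformly random $j$ gives expected decrease at least $\|\nabla f\|^2/(2p)$ for two evaluations. This yields $\mathcal O(p/\epsilon^2)$.

The other methods are applied to $F$. All its derivatives have operator norm at most one, and its $j$-th derivative costs $\mathcal O_j(p^j)$ evaluations.

- The method of [5] uses $\tilde{\mathcal O}(\delta^{-5/3})$ gradients.
- The method of [6] uses $\tilde{\mathcal O}(p^{1/3}\delta^{-3/2}+p)$ gradients.
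- The method of [8] uses $\mathcal O_k(p^{1/k}\delta^{-1-1/k})$ derivatives of order $k-1$.

The exponent in the last case is at least $\alpha-\frac12+\sqrt{4\alpha+6}$, which exceeds $\alpha+\frac12+\sqrt{2\alpha+2}$. For the other comparisons, take $k=2$ in Theorem 1.

## B Technical Proofs

### B.1 Proof of Lemma 1

The function $F$ is entire. The tensor $D^mF(0)$ has $p^m$ entries, each at most $p^{-m/2}$ in absolute value. Hence $\|F\|_{\mathcal H}^2\le\sum_m1/m!=\mathrm e$.

For $\|x\|\le1$, Taylor expansion and Cauchy–Schwarz give
$$\|D^jQ(x)\|_F\le\sum_m\frac{\|D^{j+m}Q(0)\|_F}{m!}\le\|Q\|_{\mathcal H}\Big(\sum_m\frac{(j+m)!}{m!^2}\Big)^{1/2}.$$
Now use $(j+m)!\le2^{j+m}j!\,m!$. ∎

In particular, on the unit ball and for unit $u$,
$$\|\phi_{x,u}\|_{\mathcal H}\le4,\qquad\|\phi_{x,u}-\phi_{x',u}\|_{\mathcal H}\le8\|x-x'\|. \tag{2}$$

### B.2 Proof of Lemma 2

For $1\le j\le k$, choose $M_j=8k\lceil m/p^j\rceil$ points on the path so that every point of the path is within arclength $1/M_j$ of one of them. Let $E$ be spanned by the representers of all $j$-th partial derivatives at the $j$-th set of points, over all $j$. Then $\dim E\le\sum_jM_jp^j\le16k^2m$.

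Let $Q\perp E$ have norm one. Then $D^jQ$ vanishes on the $j$-th set. Integrating along the path gives
$$\sup_{\rm path}\|D^jQ\|_F\le M_j^{-1}\sup_{\rm path}\|D^{j+1}Q\|_F .$$
Since $A_{k+1}\le(8k)^k$, on the path we have
$$\|\nabla Q\|\le A_{k+1}\Big/\prod_jM_j\le p^{k(k+1)/2}m^{-k}.$$
Finally, $\mathrm{dist}(\phi_{x,u},E)$ is the supremum of $\langle\nabla Q(x),u\rangle$ over such $Q$. ∎

## C Technical Proof of Theorem 1

Replace $k$ by the index attaining $m$. Then $m\ge p^k$. For $k=1$ this is clear. For $k>1$ it follows from $m_k\le m_{k-1}$ and the identity $m_k^{2k+1}=p^{2k}m_{k-1}^{2k-1}$.

The width in Lemma 2 now equals $\delta\sqrt{m/p}=\sigma/5$, and $\sigma\ge\delta$.

Fix an epoch. Its accepted path has length at most one, and all trial and probe points lie in the unit ball.

**Step 1: Wrong predictions.** Adding $\phi\notin V$ to the cache lowers $\|F-\hat F\|_{\mathcal H}^2$ by
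$$\langle F-\hat F,\phi\rangle^2\big/\|(I-\Pi)\phi\|_{\mathcal H}^2. \tag{3}$$

The Hessian of $\hat F$ has norm at most $8\sqrt{\mathrm e}<14$. Each trial step therefore lowers $\hat F$ by at least $h\delta/2-7h^2\ge0.43h\delta$. If Step 3 rejects the trial, then $\phi=(K_z-K_x)/\lambda$ satisfies $\langle F-\hat F,\phi\rangle\ge\delta/6$. This $\phi$ is an average of unit directional-derivative representers along the trial path. By (2), $\|(I-\Pi)\phi\|_{\mathcal H}\le\sigma+8h\le2\sigma$.

If Step 6 does not return, then $\mathrm{unc}(x)\le\sigma$ and $\|\nabla F(x)-\nabla\hat F(x)\|\ge\delta/2$. The enlarged cache contains $\phi_{x,u}$ for the direction $u$ of this error.

In both cases, (3) is at least $\delta^2/(144\sigma^2)$. The squared error starts at most $\mathrm e$ and never increases. So these events occur $\mathcal O(\sigma^2/\delta^2)=\mathcal O(m/p)$ times and cost $\mathcal O(m)$ evaluations in total.

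**Step 2: Probes.** Consider the first $n$ vectors added in Step 5. By (2), each is within $4h\le\sigma/25$ of the corresponding $\phi_{x,u}$. Put $\omega=0.24\sigma$. Each vector then has

- norm at most $4$;
- distance at least $4\omega$ from the span of its predecessors;
- distance at most $\omega$ from the subspace $E$ given by Lemma 2 for the accepted path.

Split their Gram matrix as $\Gamma=\Gamma_1+\Gamma_2$ according to $E\oplus E^\perp$. With $d=16k^2m$, we have $\operatorname{rank}\Gamma_1\le d$, $\operatorname{tr}\Gamma_1\le16n$ and $\operatorname{tr}\Gamma_2\le n\omega^2$. Hence
$$16^n\le\det(\Gamma/\omega^2)\le\det(I+\Gamma_1/\omega^2)\det(I+\Gamma_2/\omega^2)\le(1+16n/\omega^2)^d\,\mathrm e^n .$$
It follows that $n=\mathcal O(d\log(2+d/\omega))$. Since $2^k\le m\le m_1\le p/\delta$, this is $\mathcal O(k^2m\log(2p/\epsilon))$. Each probe costs two evaluations, including its check.

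**Step 3: Epochs.** The start and the last pass of an epoch cost $\mathcal O(p)\le\mathcal O(m)$ evaluations. Accepted moves never raise $f$, and a completed epoch lowers it by at least $\delta/4$. There are thus at most $1+4\Delta/\delta$ epochs. Step 6 certifies the output, and $\Delta\le2$ gives the second form of the bound. ∎

## D Technical Proof of Theorem 2

Notation in this appendix is independent of Appendices B and C.

Put $k=\lfloor\sqrt{2\alpha}\rfloor-c_1$ for a large absolute integer $c_1$. Taking $c$ large ensures $k\ge2$, and we have $\alpha\ge k^2/2+c_1k$. Set
$$L=\lfloor p^{1-1/k}\rfloor,\qquad q=4L,\qquad C=L^k,\qquad\ell=\lceil\ln^2p\rceil .$$
We let $p\to\infty$. The constant in an exponent $\mathcal O(k)$ is always absolute. Other constants, and the degree of $\mathrm{poly}(p)$, may depend on $\alpha$. *Negligible* means $p^{-\omega(1)}$. In particular, $2^{-\Omega(\ell)}$ is negligible.

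Section D.1 hides a secret that takes about $C$ queries to find. Sections D.2–D.4 build a trigonometric polynomial whose stationary points reveal the secret. Section D.5 chains about $p^{-9}/\epsilon$ copies, and Section D.6 counts evaluations.

### D.1 A Hidden Sequence

Regard the times $0,\dots,C-1$ as the leaves of an $L$-ary tree of height $k$. Independently for each $i\le\ell$, label the children of every node with distinct uniformly random digits from $[q]=\{0,\dots,q-1\}$, subject to the leftmost branch having all labels $0$.

Let $s_t^i\in[q]^k$ have as its $j$-th digit the label of the ancestor of $t$ at height $j-1$. Put $s_t=(s_t^i)_{i\le\ell}$, $s_{-1}=s_0=0$ and $s_C=s_{C-1}$.

Given a secret $a\in\{\pm1\}^\ell$, the *message* of time $t$ is a bit string containing:

- $\ell^2$ zeros, called check bits;
- $t\bmod2$ and $s_{t-1},s_t,s_{t+1}$;
- a bounded number of integers that depend only on $t$, specified in D.3;
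- the secret if $t=C-1$, and a fixed string otherwise.

Draw $\ell$ tables, each with cells indexed by $[q]^k$, uniformly subject to one constraint per time $t$: the XOR of the cells $(i,s_t^i)$, $i\le\ell$, is the message of $t$. Different times use disjoint cells.

For any other choice of one cell per table, the XOR is uniform. So, except with negligible probability $q^{k\ell}2^{-\ell^2}$, only the tuples $s_t$ produce zero check bits. We then call the tables *sound*.

Finally, replace each table bit by a uniformly random pair of $\ell$-bit strings whose inner product mod 2 is that bit. Alice holds the first strings and Bob the second. Write $z$ for the list of all their bits, which has length $p^{\mathcal O(k)}$.

We use the following case of [21, Theorem 5.1].

> Let $g$ be the inner product mod 2 on $b\ge c_0\log n$ bits, where $c_0$ is an absolute constant. For every deterministic protocol with $\Gamma$ bits of communication, there is a randomized decision tree making $\mathcal O(\Gamma/b+1)$ queries with the following property. On every $w\in\{0,1\}^n$, its output is within total variation $2^{-\Omega(b)}$ of the protocol's transcript on a uniform input from $(g^n)^{-1}(w)$.

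**Lemma 3 (The Secret Is Hidden).** For any deterministic protocol with at most $C$ bits of communication, the law of its transcript on $z$ is negligibly close to a law that does not depend on $a$.

*Proof.* By the quoted theorem, it suffices to treat a decision tree that reads fewer than $C$ cells. Call a time *opened* when all its $\ell$ cells have been read.

The *$t$-hybrid* imposes only the constraints of times $0,\dots,t$. Any $\ell-1$ cells of a time are independent and uniform. Hence the real run can be coupled to agree with the $t$-hybrid run through the choice of the read that first opens a later time. For $t\le C-2$, the law of the hybrid depends only on $s_0,\dots,s_{t+1}$.

The *cells of a node* of height $j$ are those whose digits above position $j$ agree with the labels leading to that node. Call the node *paid* once $L^j$ of its cells have been read. Incomparable nodes have disjoint cells, and an opened leaf is paid.

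Fix $t\ge-1$ and $t'\ge t+2$. Let $u$, of height $j$, be the lowest common ancestor of $t+1$ and $t'$. Condition on $s_0,\dots,s_{t+1}$ and on the $t$-hybrid run. The addresses $s_{t'}^i$ remain independent, and each is uniform on at least $(q-L)q^{j-1}\ge3L^j$ cells of $u$. They all lie among the first $L^j$ cells of $u$ to be read with probability at most $3^{-\ell}$.

Thus, except with probability $C^23^{-\ell}$, whenever the largest opened time jumps from $t$ to some $t'\ge t+2$, the corresponding node $u$ is paid. If $C-1$ is then opened, every leaf lies under a paid node. Summing over maximal paid nodes gives at least $C$ reads, a contradiction. So the run agrees with the $(C-2)$-hybrid, which does not involve $a$. ∎

### D.2 A Smooth Track

We use variables called *wires*, each ranging over $[-\frac1{20},\frac1{20}]$. A direction $X$ is *admissible* at $\tau$ if $X_i\tau_i\le0$ whenever $|\tau_i|>\frac1{40}$. Writing $XG$ for a directional derivative, define the slope
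$$\mathrm{sl}(G)=\max\{-XG:\ X\text{ admissible},\ \|X\|_\infty\le1\}.$$

Fix a smooth step $S$ that equals $0$ below $-\frac16$, equals $1$ above $\frac16$, and has $S'>0$ in between.

Let $j(t)$ be the height of the lowest common ancestor of $\max(t-1,0)$ and $\min(t+1,C-1)$. Put
$$d_t=\frac{L^{j(t)-1}}{2kC},\qquad y_0=1,\qquad y_{t+1}=y_t+d_t .$$
At most $2C/L^{j-1}$ times have $j(t)=j$, so $y_C\le2$.

Define a smooth curve $\gamma=(\gamma^0,\gamma^1)$ in two *banks* $\mathbb R^{\ell\times k}$. On $[y_t,y_{t+1}]$, with bank indices taken mod 2, let
$$\gamma^t(y)=s_t,\qquad\gamma^{t+1}(y)=s_{t-1}+(s_{t+1}-s_{t-1})\,S\Big(\frac{y-y_t}{d_t}-\frac12\Big). \tag{4}$$
Extend $\gamma$ constantly on both sides. Thus $\gamma=0$ for $y\le1$.

The inputs are $y$ and $x=(x^0,x^1)$. They are stored in the wires $y/120$ and $R_jx^b_{ij}$, where $R_j=L^{j-1}/(pC)$. Then $|y|\le6$, $\|x\|^2\le p^{3k}$, and
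$$\prod_{j=1}^kR_j^{-1}\le p^{k^2/2+2k}. \tag{5}$$
Digit $j$ moves in (4) only if $j\le j(t)$. In wire coordinates, both $\gamma$ and $\gamma'$ therefore have sup norm $o(1)$.

For $v\in[-1,1]^\ell$, define
$$\rho=\|x-\gamma(y)\|^2,\qquad\Psi=1-S(20\rho-\tfrac12),\qquad Q=p^{-10ky}\|x\|^2,$$
$$A(y)=2y+14+S(y-\tfrac52)\langle a,v\rangle/p,\qquad\Phi_v=y-A\Psi+Q .$$
Note that $\Psi=1$ for $\rho\le\frac1{60}$ and $\Psi=0$ for $\rho\ge\frac1{30}$. Also $A\ge1$ and $A'=2+o(1)$.

**Lemma 4 (No Early Stationary Points).** We have $|\Phi_v|=\mathcal O(1+\mathrm{sl}(\Phi_v))$. Moreover, $\mathrm{sl}(\Phi_v)=\Omega(1/\ln p)$ unless $\Psi\ge\frac34$ and $y>3$.

*Proof.* In the coordinates $(y,x)$, let $X_1=(0,\gamma-x)$. Let $X_2=(1,\gamma')$ if $\rho\le1$, and $X_2=(1,0)$ otherwise.

Both have sup norm at most one in wire coordinates. The direction $X_1$ is always admissible, $X_2$ is admissible for $y\le3$, and $-X_2$ is admissible for $y\ge-3$. Using $\gamma=0$ for $y\le1$ and the factor $p^{-10ky}$ for $y\ge1$, we get
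$$X_1\Phi_v=-40A\rho\,S'(20\rho-\tfrac12)-2Q+o(1/\ell),$$
$$X_2\Phi_v=1-A'\Psi-10k(\ln p)Q+o(1/\ell).$$

The first formula gives $Q=\mathcal O(1+\mathrm{sl}(\Phi_v))$, which proves the first claim. For the second claim, each direction below has derivative at most a negative constant.

- If $\Psi\ge\frac34$ and $y\le3$, use $X_2$.
- If $\frac14\le\Psi\le\frac34$, use $X_1$.
- If $\Psi\le\frac14$ and $y\le0$, use $X_1$, since $Q\ge\rho\ge\frac1{60}$.
- If $\Psi\le\frac14$ and $y\ge0$, use $-X_2+5k(\ln p)X_1$. ∎

### D.3 Computing the Track from the Tables

Fix a smooth $\beta:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac13,\frac13]$ and vanishes outside $(-\frac12,\frac12)$. We use three kinds of gates.

- A *lookup* is $\Lambda=\sum_{n\in[q]^k}z_n\prod_j\beta(x^b_{ij}-n_j)$. Here $z_n$ is the bit in a fixed position of Alice's or Bob's share of cell $(i,n)$.
- A *quadratic gate* is a polynomial of degree at most two in earlier values, with coefficients bounded by $p^{\mathcal O(k)}$.
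- A *unary gate* applies a smooth $\phi$ to an affine function, with such coefficients, of one earlier value. We require $\phi$ to be supported in $[-\ell^3,\ell^3]$ and to satisfy $|\phi^{(m)}|\le\mathcal O_m(\ell^m)\,p^{\mathcal O(k)}$.

On arguments of size $p^{\mathcal O(k)}$, the step $S$ is a sum of $\mathcal O(\log p)$ unary gates, because
$$S(u)=[S(u)-S(u-1)]+\sum_{m\ge0}[S(2^{-m}u-1)-S(2^{-m-1}u-1)].$$

Let $\tilde y_t=y_t$, except that $\tilde y_0=-7$ and $\tilde y_C=7$. The functions
$$\chi_t(y)=S(2kC(y-\tilde y_t))-S(2kC(y-\tilde y_{t+1}))$$
sum to one on $[-6,6]$. Formula (4) holds on the whole support of $\chi_t$, since $\gamma$ moves only in the middle third of each interval. The integers in message $t$ are $2kCy_t$, $2kC\tilde y_t$, $2kC\tilde y_{t+1}$ and $1/d_t$.

For each bank $b$, compute the following.

1. The grid test $S\big(\sum_{i,j}\sum_{n\in[q]}\beta(\frac32(x^b_{ij}-n))-k\ell+\frac12\big)$. It vanishes unless $x^b$ is within $\frac13$ of a grid point in sup norm, and it equals one within $\frac29$.
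2. Each message bit, as $\sin^2(\frac\pi2\sum\Lambda\Lambda')$. The sum runs over the $\ell^2$ corresponding pairs of Alice's and Bob's lookups, and the sine is cut off outside that range. When the grid test is nonzero, these are the bits of the XOR at the grid point.
3. The validity test $S\big(\frac12-\text{(sum of check bits)}-(\text{parity bit}-b)^2\big)$.
4. The value $\chi_t\Psi$, from the decoded fields and (4).

Multiply items 1, 3 and 4, and add over both banks. For sound tables the result is exactly $\Psi$. Indeed, a nonzero product comes from a true message with $t\equiv b$. Conversely, $\chi_t\Psi\ne0$ puts bank $t\bmod2$ within $30^{-1/2}<\frac29$ of $s_t$, where both tests equal one.

For $y\ge\frac73$, only the last message contributes, and it contains $a$. We therefore obtain the outputs
$$o_0=y-(2y+14)\Psi+Q,\qquad o_n=a_nS(y-\tfrac52)\Psi\quad(1\le n\le\ell).$$
They satisfy $\Phi_v=o_0-p^{-1}\sum_nv_no_n$.

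The depth of this program is an absolute constant. It has $q\,\ell^{\mathcal O(1)}$ gates and monomials, counting a lookup once. Only its lookups depend on $z$.

### D.4 Conversion to a Trigonometric Polynomial

Write each wire as $\tau=\tan(\vartheta/2)$. Call a trigonometric polynomial *simple* if it has degree at most one in each angle. Its *size* is the sum of the absolute values of its coefficients.

**Lemma 5 (The Gadget).** On $qp^{1/(2k)}\ell^{\mathcal O(1)}$ wires there are simple polynomials $G^\varnothing$, $G^\iota$ and $O_n$, independent of $z$ and of total size $p^{k^2/2+\mathcal O(k)}$, with the following property. For sound tables and $v\in[-1,1]^\ell$, the function
$$G_v=G^\varnothing+\sum_\iota z_\iota G^\iota-p^{-1}\sum_{n=1}^\ell v_nO_n$$
satisfies, throughout the wire box:

(a) $|G_v|=\mathcal O(1+\mathrm{sl}(G_v))$;

(b) if $\mathrm{sl}(G_v)\le1/\ell$, then $a_nO_n\ge\frac12$ for all $n$.

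*Proof.* **Step 1: Linear equations for gates.** For a unary gate, truncate the Fourier series of $\phi(\tan(\cdot/2))$ at degree $J=\lceil p^{1/(2k)}\rceil$. For every fixed $m$, the $C^2$ error is at most $p^{\mathcal O(k)}\ell^{\mathcal O(m)}J^{3-m}$, so it is negligible. Since the depth is constant, the outputs change negligibly in $C^1$.

The truncated gate at input $u$ is a linear combination of the real and imaginary parts of $\omega_0,\dots,\omega_J$, where
$$\omega_0=1,\qquad(1-\mathrm iu)\,\omega_{m+1}=(1+\mathrm iu)\,\omega_m .$$
Compute linear combinations and quadratic gates by running sums, copying a value first if it must be squared.

Each layer is now a linear system in its new variables. Every real equation is multi-affine in at most five variables. The matrix and its inverse have norm at most $p^{\mathcal O(k)}$, because $|1+\mathrm iu|=|1-\mathrm iu|\ge1$.

Store each new variable in a wire after multiplying it by a scale $R=p^{-\mathcal O(k)}$ chosen for its layer. Let $w^*$ denote the correct wire values as functions of the input wires. Choose the scales so that
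$$\|w^*\|_\infty\le\tfrac1{80},\qquad\|Dw^*X\|_\infty=\mathcal O(\|X\|_\infty). \tag{6}$$

The *penalty* of a layer is
$$P=\sum_{\text{equations}}(\text{residual})^2\prod_{\tau\text{ in the equation}}(1+\tau^2)^{-1}.$$
It is simple, since $\tau^m/(1+\tau^2)$ is simple for $m=0,1,2$.

**Step 2: Lookups.** Add a first layer of *feature* gates
$$\tan\Big(\tfrac12\arcsin\big(R_j\,\beta(x^b_{ij}-n)^m\big)\Big),\qquad n\in[q],\ m\in\{1,2\}.$$
Treat them as unary gates, but store their final values without scaling. Condition (6) still holds, because the input wire is $R_jx^b_{ij}$.

The lookups form the second layer. A lookup with output wire $\tau$ receives the simple penalty
$$\frac{\tau^2-2R\tau\Lambda_1+R^2\Lambda_2}{1+\tau^2},\qquad\Lambda_m=\sum_{n\in[q]^k}z_n\prod_j\frac{\sin\vartheta_{j,n_j,m}}{R_j}, \tag{7}$$
where the $\vartheta_{j,n,m}$ are the angles of its features. This expression is affine in $z$.

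The summands of $\Lambda$ have disjoint supports and $z_n^2=z_n$. At the correct feature values, (7) is therefore negligibly close in $C^1$ to the *ideal* penalty $(\tau-R\Lambda)^2/(1+\tau^2)$.

The last layer copies the outputs $o_0,\dots,o_\ell$ at a scale $R_*$. Put $O_n=\sin\vartheta_n/(2R_*)$ for these wires. At the correct values, $O_n=o_n/(1+R_*^2o_n^2)$. Choose $R_*=p^{-\mathcal O(k)}$ so that this is within $p^{-2}$ of $o_n$ in $C^1$. Define
$$G_v=\sum_{\text{layers }l}K_lP_l+O_0-p^{-1}\sum_nv_nO_n,$$
with weights chosen below.

**Step 3: Eliminating one layer.** Suppose that all earlier layers have been replaced by their correct values. Write the function as $G(u,w)=KP+W$, where $w$ is the current layer and $u$ comprises all other remaining wires. Put
$$\bar G(u)=W(u,w^*(u)),\qquad\kappa=\|w-w^*\|_\infty,\qquad\tilde X=(X,Dw^*X).$$
For some $1\le B\le p^{\mathcal O(k)}$,
$$P\ge\kappa^2/B,\qquad(w-w^*)\cdot\nabla_wP\ge P,\qquad|\tilde XP|\le B\kappa^2\|X\|_\infty . \tag{8}$$
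The first inequality follows from the bound on the inverse matrix. For the second, each summand of $P$ is multiplied by at least $2-5\cdot2\cdot\frac1{20}\cdot\frac1{10}>1$. The third holds because $\tilde X$ keeps $w-w^*$ fixed. The ideal lookup penalties also satisfy (8).

Let $g\ge1$ bound $\|\nabla W\|_1$ on the graph $w=w^*$. Let $h\ge g$ be a Lipschitz constant of $\nabla W$ on the box, from the sup norm to the 1-norm. Set $\eta=R_*/p$ and $K=B^3gh/\eta$, and write $s=\mathrm{sl}(G)$. We claim that
$$\mathrm{sl}(\bar G)+|G-\bar G|=\mathcal O(s+\eta),\qquad\text{and}\qquad\kappa\le4\eta\ \text{ if }s<1. \tag{9}$$

If $\kappa>0$, the direction $(w^*-w)/\kappa$ is admissible. So (8) gives
$$s\ge KP/\kappa-g-h\kappa\ge KP/(2\kappa)-g .$$
Consequently, and trivially if $\kappa=0$,
$$\kappa\le2B(s+g)/K,\qquad|G-\bar G|\le KP+g\kappa+h\kappa^2\le4(s+g)\kappa .$$

If $s\ge g$, then (9) follows from $\mathrm{sl}(\bar G)=\mathcal O(g)$. If $s<g$, then $\kappa\le4\eta/(B^2h)$, so $\|w\|_\infty\le\frac1{40}$. Every admissible $X$ then has an admissible lift $\tilde X$. For $\|X\|_\infty\le1$,
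$$|\tilde XG-X\bar G|\le KB\kappa^2+\mathcal O(h\kappa)=\mathcal O(\eta).$$
This proves (9).

**Step 4: Weights and conclusion.** Choose the weights from the last layer to the first, using bounds that are uniform in $z$ and $v$. For all layers but the first, $g$ and $h$ are at most $p^{\mathcal O(k)}$.

For the first layer, $h\le p^{\mathcal O(k)}\prod_jR_j^{-1}$. However, $g$ is still at most $p^{\mathcal O(k)}$. On the graph, each factor $\sin\vartheta/R_j$ in (7) is bounded by two, and a first derivative exposes only one $R_j^{-1}$. By (5), the total size is $p^{k^2/2+\mathcal O(k)}$.

Apply (9) to the layers in order, passing to the ideal lookup penalties after the first. We arrive at $\Phi_v$, up to $\mathcal O(1/p)$ in value and slope. Lemma 4 now gives (a).

If $\mathrm{sl}(G_v)\le1/\ell=o(1/\ln p)$, Lemma 4 also gives $a_no_n\ge\frac34$. By (9), $|O_n-o_n|=\mathcal O(1/p)$, which proves (b). ∎

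### D.5 The Quantum Objective

**Realization.** Take $U(\theta)=\bigotimes_j\mathrm e^{-\mathrm i\theta_jY/2}$. Each qubit is in the state $|\theta_j\rangle=\cos\frac{\theta_j}2|0\rangle+\sin\frac{\theta_j}2|1\rangle$. Since $\langle Z\rangle=\cos\theta_j$ and $\langle X\rangle=\sin\theta_j$, a simple polynomial is an objective (1) whose observable has norm at most its size.

The logical coordinates are a *clock*, two *registers* of $\ell$ coordinates each, and the wires. Give each coordinate a block consisting of one *leader* angle $\vartheta_i$ and $\ell$ *follower* angles. This uses $p^{1-1/(2k)}\ell^{\mathcal O(1)}\le p$ parameters. The rest are idle.

Measure each follower with the POVM $|\varphi\rangle\langle\varphi|\,d\varphi/\pi$ on $[0,2\pi)$. The outcome is the follower's angle plus independent noise of density $(1+\cos\cdot)/(2\pi)$. Let $\xi_i$ be the argument of $\sum\mathrm e^{\mathrm i\varphi}$ over block $i$. We use three facts.

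1. Let $\Theta(\xi,\cdot)$ be a simple polynomial in the leaders, of size at most $b$ for every $\xi$. Integrating its observable against the POVM realizes $\mathbb E\,\Theta(\xi,\vartheta)$ as an objective (1) with $\|H\|\le b$.
2. The $\xi_i$ are independent, and rotating a whole block shifts $\xi_i$ by the same amount.
3. If all followers are within $o(1)$ of their leaders, then $\|\xi-\vartheta\|_\infty\le10^{-3}$ except with negligible probability. This follows from Hoeffding's inequality, since a follower at angle $\theta$ has $\mathbb E\,\mathrm e^{\mathrm i\varphi}=\mathrm e^{\mathrm i\theta}/2$.

**Rooms.** Distances below are sup distances on the torus, and register indices are taken mod 2. Let $M=\lfloor p^{-9}/\epsilon\rfloor$. Fix $a_0$, and draw independent uniform addresses $a_1,\dots,a_M\in\{\pm1\}^\ell$. For each $r<M$, independently draw tables with secret $a_{r+1}$, and let $G^{(r)}$ be their gadget.

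Except with negligible probability, the addresses are distinct and all tables are sound. Assume this for the rest of D.5.

Let $I(a)=\{\zeta:\frac12\le a_n\zeta_n\le1\text{ for all }n\}$. For $0\le s\le2M$, the *room* $\mathcal R_s$ is the box in which:

- the clock is within $1$ of $s\pi/2$;
- the wire angles lie in $[-0.07,0.07]$ and both registers lie in $[-1,1]^\ell$;
- register $r$ lies in $I(a_r)$ for each $r$ with $|2r-s|\le1$.

Nonconsecutive rooms are at distance at least one. If their indices differ by $2$ mod $4$, the clock separates them. Otherwise they prescribe different addresses for a common register.

Put $V_s=(0.1-\mathrm{dist}(\cdot,\mathcal R_s))_+$ and $V=\max_sV_s$. Where $V_s>0$, let $T$ be the real lift of the clock nearest to $s\pi/2$. These definitions agree on overlaps.

Let $D_r$ be the distance to the set where the clock equals $r\pi+1$ and register $r$ lies in $I(a_r)$. Define
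$$\lambda_r=\big(\mathrm e^{-\ell(D_r-0.1)_+}-\mathrm e^{-\ell/10}\big)_+ .$$
The supports of the $\lambda_r$ are at distance at least $0.6$ from one another. The clock derivative of $\lambda_r$ is bounded in absolute value by $\ell\lambda_r$ plus a negligible term.

Let $v_r(\xi)$ be the vector of sines of register $r+1$. Let $\mathcal L=p^2\sum(1-\cos(\text{follower}-\text{leader}))$. Define
$$f^\sharp=\mathcal L-\mathbb E\big[V(\xi)(1+p^8\epsilon T(\xi))\big]+p^7\epsilon\sum_{r<M}\mathbb E\big[\lambda_r(\xi)\,G^{(r)}_{v_r(\xi)}\big], \tag{10}$$
where the gadgets are evaluated at the wire leaders.

We have $p^8\epsilon T=o(1)$. For $c_1$ large, Lemma 5 shows that the last term has observable norm $o(1)$. Thus $p^{-4}f^\sharp$ is an objective (1) with $\|H\|=o(1)$.

At the start $\theta_0$, followers equal their leaders, register $0$ equals $\frac34a_0$, and all other coordinates vanish.

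**Lemma 6 (Solutions Reveal the Last Address).** Suppose that $f$ is negligibly close to $p^{-4}f^\sharp$ in $C^1$. At every $\epsilon$-solution of $f$, the leaders of register $M$ have signs $a_M$.

*Proof.* Since $f^\sharp(\theta_0)=-0.1+o(1)$, the energy condition gives $\mathcal L=o(1)$ and $\mathbb EV\ge0.1-o(1)$. Hence $\vartheta$ is within $0.002$ of a room, and its wires lie in the wire box.

Up to negligible errors, only $\xi$ in the ball $\mathcal B$ of radius $10^{-3}$ around $\vartheta$ contribute to (10) and to its derivatives along block rotations. We may take these derivatives inside the expectation, because the integrands are Lipschitz and have one-sided directional derivatives.

At most one $\lambda_r$ is nonzero on $\mathcal B$. By independence, its term in (10) equals $p^7\epsilon\bar\lambda G$, where $\bar\lambda=\mathbb E\lambda_r$ and $G=G^{(r)}_{\mathbb Ev_r}$. If there is none, take $\bar\lambda=0$.

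Block rotations leave $\mathcal L$ unchanged. By stationarity, rotations with speeds at most two change $f^\sharp$ at a rate of at most $p^5\epsilon$ in absolute value.

*Rotating the wires.* An admissible direction of sup norm one corresponds to angular speeds at most two. It does not decrease $V$ on $\mathcal B$, because $|\xi_i|\ge0.07$ implies $|\tau_i|>\frac1{40}$. Therefore
$$\bar\lambda\,\mathrm{sl}(G)\le2p^{-2}. \tag{11}$$
By Lemma 5(a), $\bar\lambda|G|=\mathcal O(1)$.

*Rotating the clock.* The gadget term changes at rate $\mathcal O(\ell p^7\epsilon)$. If $V$ were nondecreasing in the clock throughout $\mathcal B$, the middle term of (10) would fall at rate at least $0.09p^8\epsilon$. This would contradict stationarity. So the forward clock derivative of $V$ is negative at some $\xi\in\mathcal B$.

Let $\mathcal R_s$ be a room nearest to this $\xi$. Then $T(\xi)-s\pi/2\in[1,1.003]$. If $s=2M$, the lemma follows.

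Otherwise $V_{s+1}$ is locally independent of the clock, so $V_{s+1}(\xi)<V_s(\xi)$. Some other coordinate must then be farther from its range in $\mathcal R_{s+1}$ than from its range in $\mathcal R_s$. This forces $s=2r$ and $a_{r+1,n}\xi_n<\frac12$ for some coordinate $n$ of register $r+1$.

*Rotating that coordinate.* Now $D_r\le0.005$ on $\mathcal B$, so $\bar\lambda=1-o(1)$. By (11) and Lemma 5(b), $a_{r+1,n}O_n\ge\frac12$.

Rotate block $n$ in the direction $a_{r+1,n}$. On $\mathcal B$ we have $a_{r+1,n}\xi_n\in[-1.003,0.502]$, and only the rooms $2r$ and $2r+1$ are within $0.1$. So $V$ does not decrease. The gadget term changes at rate
$$-p^6\epsilon\,\bar\lambda\,a_{r+1,n}O_n\,\mathbb E\cos\xi_n\le-p^6\epsilon/5 .$$
This again contradicts stationarity. ∎

### D.6 Proof of Theorem 2

**Step 1: A fixed dictionary.** At most two consecutive $V_s$ are nonzero at any point. Hence
$$V=\sum_sV_s-\sum_s\min(V_s,V_{s+1}).$$
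The integrand in (10) therefore splits into the following terms, indexed by the round $r$ and each carrying its fixed factor from (10):

- $V_{2r}$, determined by $a_r$;
- $V_{2r-1}-\min(V_{2r-2},V_{2r-1})-\min(V_{2r-1},V_{2r})$, determined by $a_{r-1}$ and $a_r$;
- $\lambda_r$ times the $z$-independent part of the gadget, determined by $a_r$;
- each $\lambda_rG^\iota$, determined by $a_r$ and appearing with coefficient $z_\iota$.

List these terms for all possible values of the addresses, and group them by the pair $(r,a_r)$. This gives a fixed vector $\Xi(\theta)$ of at most $4^\ell\mathrm{poly}(p)$ functions such that
$$f^\sharp=\mathcal L+\langle b_0+\dots+b_M,\Xi\rangle .$$
Here $b_r$ is a 0/1 vector with $\mathrm{poly}(p)$ ones, supported on the true group $(r,a_r)$.

**Step 2: Masking.** Let $\mathbf g$ be a standard Gaussian vector. The hard objective is
$$f=p^{-4}\big(f^\sharp+2^{-\ell/8}\langle\mathbf g,\Xi\rangle\big).$$
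Each integrand in the dictionary vanishes unless the signs of $\xi$ match its addresses. So only $\mathrm{poly}(p)$ of them are nonzero at any $\xi$. Also $\|\mathbf g\|_\infty\le\ell$ except with negligible probability.

By fact 1, the mask then has negligible observable norm. By Section 2.2, it also has negligible gradient. Hence $\|H\|\le1$ and Lemma 6 applies.

An evaluation reveals one linear functional of $\sum_rb_r+2^{-\ell/8}\mathbf g$. By Gram–Schmidt, we may assume that the algorithm asks adaptively chosen orthonormal vectors $u$. Conditional on the $b_r$, each answer is then $\langle u,\sum_rb_r\rangle$ plus fresh Gaussian noise of standard deviation $2^{-\ell/8}$.

**Step 3: A truncated game.** Call $u$ *heavy* on a group if its projection there has norm above $2^{-\ell/4}$. A unit vector is heavy on at most $2^{\ell/2}$ groups.

The truncated game keeps a counter $\nu$, initially $0$. On a query $u$, it first increases $\nu$ by one if $u$ is heavy on $(\nu+1,a_{\nu+1})$. It then answers with $\langle u,b_0+\dots+b_\nu\rangle$ plus the noise.

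As long as $\nu\le r-2$, the game has not used $a_r$. Consider $N=\mathrm{poly}(p)$ queries. Except with probability $NM2^{-\ell/2}$, none is heavy on a true group two or more rounds ahead of the counter.

Outside this event, truncation shifts each answer by at most $\mathrm{poly}(p)2^{-\ell/4}$. This is negligible relative to the noise. So the true and truncated games are negligibly close in total variation, jointly with the hidden data.

**Step 4: Each round is slow.** Put $n_0=\lfloor C/\ell^2\rfloor$. Suppose that the counter has just reached $r<M$, before any answer uses $b_r$. Condition on the history, the algorithm's coins, $a_0,\dots,a_r$, and the tables of earlier rounds. Then $a_{r+1}$ is uniform and the tables of round $r$ are fresh.

Alice and Bob can simulate the next $n_0$ answers with the counter held at $r$. The vector $b_r$ is affine in their bits, so each announces their part of $\langle u,b_r\rangle$, rounded to a multiple of $2^{-\ell}$. They draw the noise from public coins.

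Rounding changes the law of the answers negligibly, and the protocol uses $\mathcal O(n_0\ell)\le C$ bits. Apply Lemma 3 for each value of the public coins. The next $n_0$ queries are then negligibly close to being independent of $a_{r+1}$. They are heavy on at most $n_02^{\ell/2}$ groups, so they increase the counter with negligible probability.

**Step 5: Conclusion.** Let $N<(M-1)n_0$. By a union bound over the rounds, the counter ends at most at $M-2$ except with negligible probability. A run stopped before the counter reaches $M-1$ is independent of $a_M$, so it guesses $a_M$ with probability at most $2^{-\ell}$.

By Lemma 6, the success probability averaged over valid instances is negligible. It is therefore at most $1/p$ on some valid instance. Finally,
$$(M-1)n_0>p^{\alpha+k-11}\ge p^{\alpha+\sqrt{2\alpha}-c}$$
for a sufficiently large absolute constant $c$. ∎
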